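# WORST FIRST: A SHORT PROOF OF THE GENERALIZATION BOUND FOR REFERENCE SELECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An anomaly detector that selects its own reference images has a loss that can be discontinuous in the encoder weights. The GRef paper bounds the risk of such a detector using selection margins, parameter covers, and an auxiliary loss envelope. We give a shorter proof that works with the original loss. It repeatedly picks a remaining model of nearly largest true risk and discards the models close to it. Each model then has a representative whose true risk is almost as large as its own, or larger, so the two need to be compared only on the training sample and in one direction. Two short lemmas and Hoeffding's inequality give the full theorem under the same assumptions, with a slightly smaller complexity term.

## 1 INTRODUCTION

Reference-conditioned anomaly detectors inspect a query image by comparing it with a few normal images of the same product. In GRef (Anonymous, 2026), a learned encoder chooses these images by Top-$M$ retrieval followed by maximum marginal relevance (MMR; Carbonell & Goldstein, 1998). Theorem 1 of that paper bounds the expected error on a new task in terms of the empirical error, the frequency of small selection margins, and the size of the networks.

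A covering proof of such a bound replaces each model with a nearby representative and compares their empirical and true risks. Discrete selection makes the second comparison difficult. Nearby encoders may choose different references when the margin is small, and the theorem pays for small margins only on the sample. The original proof resolves this by adding an indicator at half the margin to each representative's loss. It then shows that margins transfer between nearby encoders and bounds the resulting envelope from both sides.

We avoid this difficulty by choosing the representatives differently. An upper bound on risk does not require a representative to have nearly the same true risk as the models it represents. It is enough that its true risk is not much smaller, and selecting the worst models first guarantees this.

This note makes two contributions.

- We prove the GRef bound in full without an auxiliary loss, an intermediate margin threshold, or a perturbation bound for margins. Hoeffding's inequality is the only result we cite without proof.
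- We show that the same argument improves two constants, or alternatively needs the input and nondegeneracy bounds only on the training sample.

## 2 RELATED WORK

**Generalization with Discrete Selection** The closest work is Anonymous (2026, Appendix H), which contains the only earlier proof of this theorem that we know. The statement and the selection margin are due to that paper. Our Lemma 1 condenses and reproves the parts of its argument that we still need: the layer recurrence, the normalization estimate, and the stability of decisions with large gaps. Hard selection also occurs in mixture-of-experts models, where recent bounds add a complexity term for routing (Zoubeirou a Mayaki, 2026; Ghosh et al., 2026).

**Covers, Margins, and Brackets** Passing through half the margin is a classical step in margin bounds (Bartlett, 1998), and dominating a loss class by finitely many envelopes is the method of bracketing (van der Vaart, 1998, Chapter 19). Both introduce auxiliary functions, which our proof does without. Layerwise perturbation estimates are standard (Bartlett et al., 2017; Long & Sedghi, 2020), as is counting separated points by volume (Vershynin, 2018, Section 4.2). Choosing a nearly largest object and discarding those that meet it is the selection rule of the Vitali covering lemma (Evans & Gariepy, 1992, Section 1.5). Our simplification applies this rule with true risk in place of size. We know of no earlier use of it for this purpose, although so elementary a device may be folklore.

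## 3 METHOD

We begin with the setting of Anonymous (2026), including the conventions given in its Appendix H. Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm, and all maps are measurable.

**Definition 1 (Tasks and Risks).** *A task $T=(\mathcal R,\{(q_i,y_i)\}_{i=1}^{n_T})$ consists of a pool of $N$ indexed references and $1\le n_T<\infty$ queries with labels $y_i\in[0,1]^{H\times W}$. The sample $T_1,\dots,T_m$ is drawn i.i.d. from $\mathfrak P$, with no restriction on dependence inside a task. A model $h=(\psi,\theta)$ has a selector $\Pi_\psi$, a detector $f_\theta$ with values in $[0,1]^{H\times W}$, and loss*

$$\ell_h(q,\mathcal R,y)=\frac1{HW}\big\|f_\theta(q,\Pi_\psi(q,\mathcal R))-y\big\|_1\in[0,1].$$

*Writing $L_h(T)$ for the mean loss over the queries of $T$, the empirical and true risks are*

$$\widehat R(h)=\frac1m\sum_{t=1}^mL_h(T_t),\qquad R(h)=\mathbb E_{T\sim\mathfrak P}L_h(T).$$

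### 3.1 Encoder and Detector

The encoder $E_\psi$ has $L_\psi$ weight matrices of fixed shapes, each with at most $d_\psi$ rows and columns. The numbers $L_\theta$ and $d_\theta$ describe the detector in the same way. Each network starts from fixed features $X_0=v$ of its input and computes $X_l=F_l(X_{l-1};W_l)$. The encoder also adds $v$ to its state once, at the end of its graph network. The detector finishes with a fixed 1-Lipschitz map into $[0,1]^{H\times W}$.

The class $\mathcal H$ of *admissible* models and the constants $a,b,c,c_v,\nu>0$ are fixed before sampling. Put $\tau=1+ac$. For all admissible models and inputs,

$$\|W_l\|_{\rm op}\le c,\qquad\|W_l\|\le b,\qquad\|v\|\le c_v,\qquad\|E_\psi(x)\|\ge\nu,\tag{1}$$

and the layers satisfy

$$\begin{aligned}\|F_l(X;W_l)\|&\le\tau\|X\|,\\ \|F_l(X;W_l)-F_l(X';W_l')\|&\le\tau\|X-X'\|+a\|X'\|\,\|W_l-W_l'\|.\end{aligned}\tag{2}$$

Condition (2) is the original paper's requirement on each trainable block (its Appendices H.2 and H.6). It holds for $\sigma(AXW_l)$ and $X+\sigma(AXW_l)$ whenever $\|A\|_{\rm op}\le a$ and $\sigma$ is 1-Lipschitz with $\sigma(0)=0$, because

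$$AXW_l-AX'W_l'=A(X-X')W_l+AX'(W_l-W_l').$$

Graph layers with adjacency matrix $A_{\mathcal E}$ have $A=I+A_{\mathcal E}$. Dense layers have $A=I$, which is allowed since $a\ge\|I+A_{\mathcal E}\|_{\rm op}\ge1$. Biases are encoded by constant coordinates, which count toward all norms and widths and are left unchanged by residual additions.

### 3.2 Reference Selection and Margins

Fix $K<M<N$ and $\lambda\in[0,1]$, and let

$$z_\psi(x)=\frac{E_\psi(x)}{\|E_\psi(x)\|},\qquad s_\psi(x,x')=\frac{1+\langle z_\psi(x),z_\psi(x')\rangle}2.$$

The selector makes $K+1$ decisions, breaking ties by index. The first keeps as candidates the $M$ references $x$ with the largest scores $s_\psi(q,x)$. Each later decision appends to an initially empty sequence $\mathcal S$ the unused candidate with the largest score

$$\lambda s_\psi(q,x)-(1-\lambda)\max_{x'\in\mathcal S}s_\psi(x,x'),\tag{3}$$

where an empty maximum is zero. The final sequence is $\Pi_\psi(q,\mathcal R)$.

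The *gap* of a decision is its lowest accepted score minus its highest rejected score. The *margin* $\Gamma_\psi(q,\mathcal R)$ is the smallest of the $K+1$ gaps. The small-margin frequency uses the same averaging as $\widehat R$:

$$\widehat p_\psi(\gamma)=\frac1m\sum_{t=1}^m\frac1{n_{T_t}}\sum_{i=1}^{n_{T_t}}\mathbf 1\{\Gamma_\psi(q_{t,i},\mathcal R_t)\le\gamma\}.$$

### 3.3 Generalization Analysis

**Theorem 1** (Generalization with reference selection; Anonymous, 2026)**.** *In the setting above, define*

$$\kappa_\psi=\frac{2ac_v\sqrt{L_\psi}}{\nu}\,\tau^{L_\psi-1},\qquad\kappa_\theta=\frac{ac_v\sqrt{L_\theta}}{\sqrt{HW}}\,\tau^{L_\theta-1},$$

$$\mathcal C(\gamma,u)=L_\psi d_\psi^2\log\left(1+\frac{8b\sqrt{L_\psi}\kappa_\psi}{\gamma}\right)+L_\theta d_\theta^2\log\left(1+\frac{2b\sqrt{L_\theta}\kappa_\theta}{u}\right).$$

*Fix $\gamma,u>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, simultaneously for all $h=(\psi,\theta)\in\mathcal H$,*

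$$R(h)\le\widehat R(h)+\widehat p_\psi(\gamma)+2u+\sqrt{\frac{\mathcal C(\gamma,u)+\log(1/\delta)}{2m}}.\tag{4}$$

Appendix A proves (4) with the smaller quantity $\mathcal C(2\gamma,u)$ in place of $\mathcal C(\gamma,u)$. The proof answers two questions, with one lemma for each.

**Q1** How much larger can the empirical risk of a nearby model be?

**Q2** How many representatives are needed so that every model has a nearby one whose true risk is at least its own minus $u$?

## 4 COMPARISON OF THE PROOFS

Table 1 lists the differences between the two arguments. The first four rows result from choosing representatives by true risk, after which the margin of a representative plays no role. The fifth results from treating the encoder's skip connection inside the layer induction.

Table 1: Ingredients of the two proofs of Theorem 1.

| Ingredient | Anonymous (2026) | This note |
|---|---|---|
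| Concentration is applied to | clipped loss envelopes | the original losses |
| Margin thresholds | $\gamma$ and $\gamma/2$ | $\gamma$ |
| Perturbation bound for $\Gamma_\psi$ | required | not required |
| Pointwise loss comparisons | two | one, on the sample only |
| Network estimate | chain bound, then a separate encoder decomposition | one induction for both networks |
| Complexity obtained | $\mathcal C(\gamma,u)$ | $\mathcal C(2\gamma,u)$ |

## 5 CONCLUSION AND LIMITATIONS

Choosing the worst models first reduces the GRef bound to one comparison of empirical risks, one volume count, and Hoeffding's inequality. The representatives depend on the unknown task distribution, so they serve only as a proof device. The bound also keeps the limitations of the original. Its complexity term grows with the number of weights, and it concerns new tasks from the training distribution. We do not examine whether particular detector implementations satisfy (2).

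## A PROOF OF THEOREM 1

We answer Q1 and Q2 in turn and then combine the answers. Set

$$r_\psi=\frac{\gamma}{2\sqrt{L_\psi}\,\kappa_\psi},\qquad r_\theta=\frac{u}{\sqrt{L_\theta}\,\kappa_\theta}.$$

Call two admissible models *neighbors* if, in Frobenius norm, their corresponding encoder matrices each differ by at most $r_\psi$ and their corresponding detector matrices each differ by at most $r_\theta$.

### A.1 From Nearby Weights to Empirical Risks

The radii are chosen so that passing to a neighbor moves each score by at most $\gamma/2$ and, for fixed references, each loss by at most $u$.

**Lemma 1** (Empirical risk of a neighbor)**.** *If $h=(\psi,\theta)$ and $h'=(\psi',\theta')$ are neighbors, then on every sample*

$$\widehat R(h')\le\widehat R(h)+\widehat p_\psi(\gamma)+u.$$

*Proof:* Run either network on one input with both sets of weights, obtaining states $X_l$ and $X_l'$. Let $(r,\beta)=(r_\psi,2c_v)$ for the encoder and $(r,\beta)=(r_\theta,c_v)$ for the detector. By (2), $\|X_l'\|\le\beta\tau^l$, since the encoder's single addition of $v$ at most doubles the bound $c_v\tau^l$. That addition cancels in $X_l-X_l'$, so

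$$\|X_l-X_l'\|\le\tau\|X_{l-1}-X_{l-1}'\|+ar\beta\tau^{l-1}.$$

As $X_0=X_0'$, induction gives $\|X_l-X_l'\|\le l\,ar\beta\tau^{l-1}$. Substituting the radii at the last layer yields

$$\|E_\psi(x)-E_{\psi'}(x)\|\le\nu\gamma/2,\qquad\|f_\theta(q,\mathcal S)-f_{\theta'}(q,\mathcal S)\|\le u\sqrt{HW}.\tag{5}$$

Write $E,E'$ for the two encodings of an image and $z,z'$ for their normalizations. Then

$$\nu^2\|z-z'\|^2\le\|E\|\|E'\|\,\|z-z'\|^2=2\|E\|\|E'\|-2\langle E,E'\rangle\le\|E-E'\|^2,\tag{6}$$

so $\|z-z'\|\le\gamma/2$. Each similarity therefore moves by at most $\frac12(\frac\gamma2+\frac\gamma2)=\frac\gamma2$. For fixed $\mathcal S$, each score (3) moves by at most $\lambda\frac\gamma2+(1-\lambda)\frac\gamma2=\frac\gamma2$.

Consider a query with $\Gamma_\psi>\gamma$. If the two selectors agree before some decision, its scores move by at most $\gamma/2$ while its gap exceeds $\gamma$, so they agree on that decision too. Hence they return the same sequence $\mathcal S$. The triangle inequality, Cauchy–Schwarz, and (5) now give

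$$\ell_{h'}-\ell_h\le\frac{\|f_{\theta'}(q,\mathcal S)-f_\theta(q,\mathcal S)\|_1}{HW}\le u.$$

On every other query, $\ell_{h'}-\ell_h\le1$. Averaging over the sample proves the lemma. Q.E.D.

### A.2 Representatives Chosen Worst First

The next lemma compares true risks. It uses no continuity of the loss.

**Lemma 2** (Representatives of large risk)**.** *There are nonrandom models $h_1,\dots,h_J\in\mathcal H$, with $J\le e^{\mathcal C(2\gamma,u)}$, such that every $h\in\mathcal H$ has a neighbor $h_j$ satisfying $R(h)\le R(h_j)+u$.*

*Proof:* Start with all of $\mathcal H$. While models remain, choose a remaining model $h_j$ whose true risk is within $u$ of the supremum over the remaining models. Delete all its neighbors, including itself. Every $h$ deleted at this step satisfies $R(h)\le R(h_j)+u$, and the procedure never looks at the sample.

To count the steps, surround each chosen model with the product of Frobenius balls centered at its matrices, of radius $r_\psi/2$ for encoder matrices and $r_\theta/2$ for detector matrices. No two chosen models are neighbors, so these products are disjoint. By (1), they all lie in the product of balls centered at zero with radii $b+r_\psi/2$ and $b+r_\theta/2$. Comparing volumes bounds the number of steps by

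$$\left(1+\frac{2b}{r_\psi}\right)^{L_\psi d_\psi^2}\left(1+\frac{2b}{r_\theta}\right)^{L_\theta d_\theta^2}=e^{\mathcal C(2\gamma,u)}.$$

The procedure therefore stops, and at that point every model has been deleted. Q.E.D.

### A.3 Completion of the Proof

Hoeffding's inequality (Hoeffding, 1963) states that the average of $m$ i.i.d. variables in $[0,1]$ falls more than $\varepsilon>0$ below its expectation with probability at most $e^{-2m\varepsilon^2}$.

*Proof of Theorem 1:* Let $\varepsilon=\sqrt{(\mathcal C(2\gamma,u)+\log(1/\delta))/(2m)}$. Apply Hoeffding's inequality to $L_{h_j}(T_1),\dots,L_{h_j}(T_m)$ for each model $h_j$ of Lemma 2. With probability at least $1-Je^{-2m\varepsilon^2}\ge1-\delta$, we have $R(h_j)\le\widehat R(h_j)+\varepsilon$ for all $j$. On this event, take any $h\in\mathcal H$ and its neighbor $h_j$ from Lemma 2. Then

$$R(h)\;\le\;R(h_j)+u\;\le\;\widehat R(h_j)+u+\varepsilon\;\le\;\widehat R(h)+\widehat p_\psi(\gamma)+2u+\varepsilon,$$

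where the last step is Lemma 1. Since $\mathcal C(2\gamma,u)\le\mathcal C(\gamma,u)$, this implies (4). Q.E.D.

### A.4 Additional Remarks

Neither remark is needed for Theorem 1.

**Replacing $2u$ with $u$.** The count in Lemma 2 does not depend on how closely $R(h_j)$ approaches the supremum. Using tolerance $1/k$ gives an event of probability at least $1-\delta$ on which $R(h)\le\widehat R(h)+\widehat p_\psi(\gamma)+u+1/k+\varepsilon$ for all $h$. By the reverse Fatou lemma, infinitely many of these events occur with probability at least $1-\delta$. The bound therefore holds with $u$ in place of $2u$.

**Conditions on the sample only.** Fix $c_v$ and $\nu$ in advance, but remove the last two conditions of (1) from the definition of $\mathcal H$. Let $z_\psi(x)$ be a fixed unit vector when $E_\psi(x)=0$. With probability at least $1-\delta$, (4) still holds for every model that meets these two conditions on the inputs formed from the sampled tasks.

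To see this, note that Lemma 2 and the concentration step use neither condition. Lemma 1 evaluates the networks only on the sample, and it needs the lower bound for the neighbor $h'$ only in (6). Halve $r_\psi$, which raises the count to $e^{\mathcal C(\gamma,u)}$, and replace (6) with

$$\nu\|z-z'\|\le\big\|E-\|E\|z'\big\|\le\|E-E'\|+\big|\|E'\|-\|E\|\big|\le2\|E-E'\|\le\nu\gamma/2.$$

The rest of the proof is unchanged. Nondegeneracy can thus be checked for the trained encoder on its training images.
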